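# Cure-rate estimation under mixed case interval censoring: when the plateau of the NPMLE works

Claude

*Autonomous unpublished manuscript*

*Running title*: The plateau under interval censoring

**ABSTRACT. The cure-rate is commonly read off the final plateau of the nonparametric maximum-likelihood estimator (NPMLE). This is known to work under right censoring and to fail under Case-1 interval censoring. We settle the question for every scheme of visits and every lifetime distribution. For an explicit weight $W$, the plateau is weakly consistent if and only if $tP\{W>t\}\to0$, and strongly consistent if and only if $EW<\infty$. The main step needs no regularity conditions: the number of individuals at whose visits the NPMLE is wrong by more than $\varepsilon$ is bounded in probability. It follows that a cut-off, or a growing number of artificial cures, restores consistency under every scheme. We also find the limit law of the plateau in the standard inconsistent cases. For scheduled visits we obtain asymptotic normality, efficiency and a confidence interval.**

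## 1. Introduction

In many follow-up studies an event such as relapse or infection can be detected only at visits to a clinic, and part of the population never has the event at all. The time-to-event $X$ is then known only to lie between two visits or beyond the last one, and one wants the *cure-rate* $p=P\{X=\infty\}$ (Berkson and Gage, 1952). The obvious procedure is to compute the NPMLE of the distribution function (Turnbull, 1976; Groeneboom and Wellner, 1992) and take the height at which it levels off, its *plateau*, as an estimate of $1-p$.

Two extreme cases are understood. Under right censoring, Maller and Zhou (1992, 1996) showed that the plateau is consistent when follow-up is sufficient, and asymptotically normal under an integrability condition. With one visit per individual, Sen and Tan (2007) showed that it is inconsistent, and replaced it by estimators that stop at a cut-off point. Most interval-censored data lie between these extremes. Work on cure with such data has been largely semi-parametric (see Lam and Xue (2005) and Liu and Shen (2009)).

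The general theory of the NPMLE does not decide the matter. Schick and Yu (2000) and van der Vaart and Wellner (2000) prove consistency in an average over the visit times, which says little about the last few of them. The uniform versions of these results reach the end of follow-up when no mass is left there, or when a visit falls exactly there with positive probability. Efficiency is known for finitely many visit times (Yu *et al.*, 1998) and for smooth functionals on a bounded support (Geskus and Groeneboom, 1999). The closest analogue of our problem is the spike of the Grenander estimator at zero (see Balabdaoui *et al.* (2011)). Woodroofe and Sun (1993) remove that spike by a penalty, and Kulikov and Lopuhaä (2006) by stepping away from the boundary. We borrow both remedies. Their analysis, like that of Sen and Tan, uses an explicit formula for the estimator, and with two or more visits none is available.

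In this paper we allow an arbitrary law for the number and times of the visits, and give necessary and sufficient conditions for weak and for strong consistency of the plateau. Roughly, the plateau works exactly when individuals who are still being followed at a late time have also been seen at another late time before it. More visits do not by themselves help. The plateau is inconsistent for any fixed number of independent visit times, and for Poisson visits of any intensity in a study of bounded length.

Section 2 describes the model and the estimators. Section 3 shows that the NPMLE errs for only boundedly many individuals. In Section 4 we deduce the consistency criteria and show that the two remedies work under every scheme. Section 5 gives limiting distributions, and only there is the scheme restricted.

## 2. Model, estimators and preliminary results

Let $X$ take values in $(0,\infty]$, with $F(x)=P\{X\le x\}$, $0<p<1$ and $\theta=1-p$. The visits are at times $0<T_1<\dots<T_K<\infty$, where $K\ge1$ is random and finite. They are independent of $X$, and their law, the *scheme*, is arbitrary. They divide $(0,\infty]$ into the *cells* $(0,T_1],\dots,(T_K,\infty]$, and we observe the cell $I=(L,R]$ containing $X$. The data $I_i=(L_i,R_i]$, $1\le i\le n$, come from $n$ iid individuals. Visits scheduled after $R$ need not be recorded. When $R_i=\infty$ we call $L_i$ a *censoring time*.

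Put
$$C=T_K,\qquad \bar G(x)=P\{C\ge x\},\qquad J=\{x>0:\bar G(x)>0\},\qquad \tau=\sup J.$$
We take follow-up to be sufficient, i.e., $P\{X\in J\}=\theta$. Otherwise the values of $X$ beyond $J$ can be moved to $\infty$ without changing the data, and all results hold for $\theta=P\{X\in J\}$.

For a function $v$ on $[0,\infty]$ and a cell $e=(l,r]$, write $v(e)=v(r)-v(l)$. Distribution functions equal $0$ at $0$ and $1$ at $\infty$. Given the visits, the cell $e$ is observed with probability $F(e)$.

**The estimators.** For an integer $m\ge0$, let $\hat F=\hat F_{n,m}$ maximize
$$\sum_{i=1}^n\log H(I_i)+m\log H\{\infty\} \tag{1}$$
over all distributions $H$ on $(0,\infty]$. For $m=0$ this is the NPMLE. For $m>0$ it is the NPMLE after adding $m$ artificial individuals known to be cured. Known cures were considered under right censoring by Laska and Meisner (1992), and were left for future study by Sen and Tan (2007).

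Let $R^*$ be the largest finite $R_i$, or $0$ if there is none. Moving mass from $(R^*,\infty)$ to $\infty$ lowers no term of Eq.(1), so we require $\hat F$ to have no mass there. Apart from this, $\hat F$ is any measurable choice of maximizer. The *plateau* is
$$\hat\theta_{n,m}=\hat F(R^*)=1-\hat F\{\infty\},\qquad \hat\theta_n=\hat\theta_{n,0}.$$
If $R^*$ exceeds every censoring time, then $\hat\theta_n=1$, because moving mass from $\infty$ to $R^*$ increases the likelihood. Otherwise $1-\hat\theta_n$ is the mass of the last censored cell, which is positive, and unique by strict concavity of the logarithm.

**A first-order inequality.** Let $v(0)=v(\infty)=0$ and $v_*=v(\infty-)$. Call $v$ *admissible* if $\hat F-tv$ is a distribution function for small $t>0$. Differentiating Eq.(1) gives
$$\sum_{i=1}^n\frac{v(I_i)}{\hat F(I_i)}\ \ge\ \frac{m\,v_*}{1-\hat\theta_{n,m}}, \tag{2}$$
where the right side is $0$ if $m=0$. It suffices to define $v$, and to check monotonicity, at $0$, at $\infty$ and at the visit times of the sample. In that case $v_*$ is the value at the last visit time.

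Let $S$ be the set of $y$ such that every neighbourhood of $y$ contains some $F(T_j)$ with positive probability. It is closed, and almost surely contains all the $F(T_j)$. Part (a) below is, for $m=0$, the consistency theorem of Schick and Yu (2000) and van der Vaart and Wellner (2000).

**LEMMA 1.** *Let $m=o(n)$. With probability one:*

*(a) every subsequence of $\hat F_{n,m}$ has a further subsequence converging pointwise to a function $H$ with $P\{H(T_j)=F(T_j)\text{ for all }j\le K\}=1$;*

*(b) for $0\le y<1$, $\ \limsup_n\sup_{x:F(x)\le y}\hat F(x)\le\inf\{y'\in S\cup\{1\}:y'>y\}$;*

*(c) $\limsup_n\hat F(x)\le\theta$ for $x\in J$, and $\liminf_n\hat F(x_n)\ge\theta$ whenever each point of $J$ is eventually at most $x_n$. In particular, $\liminf_n\hat\theta_{n,m}\ge\theta$.*

**PROOF:** (a) Helly's theorem provides a pointwise limit $H$. Eq.(2) with $v=\hat F-F$ gives $\sum_iF(I_i)/\hat F(I_i)\le n+m$. Bounded monotone functions have finite $L_1$ bracketing numbers. Hence, for rational $\eta>0$, the functions $e\mapsto F(e)/(H'(e)+\eta)$, with $H'$ nondecreasing and $[0,1]$-valued, form a Glivenko–Cantelli class. It follows that $E[F(I)/(H(I)+\eta)]\le1$. Letting $\eta\downarrow0$,
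$$E\sum_{\text{cells }e}F(e)^2/H(e)\le1 .$$
By the Cauchy–Schwarz inequality the sum is at least $1$, with equality only if $H(e)=F(e)$ for all cells.

(b) If $y'\in S$ and $y'>y$, then for each $\varepsilon>0$ there is a $t$ with $y<F(t)=H(t)<y'+\varepsilon$. Every $x$ with $F(x)\le y$ lies below $t$.

(c) For $x\in J$ there is a $t\in J$ with $t\ge x$ and $H(t)=F(t)$. Both claims follow by monotonicity. □

Let $c_n(x)$ be the number of censoring times that are at least $x$.

**LEMMA 2.** *If $x<x'$ and $c_n(x')>0$, then*
$$\hat F(x')-\hat F(x)\le\sum_{i:\ R_i<\infty,\ I_i\cap(x,x']\ne\emptyset}\frac1{c_n(R_i\wedge x')}.$$

**PROOF:** Use Eq.(2) with $v(y)=\int_{(x,y\wedge x']}c_n^{-1}d\hat F$ for $y<\infty$. The terms with $R_i<\infty$ add up to at most the right side above. The others add up to at most $-\sum_{i:R_i=\infty}v(L_i)=-(\hat F(x')-\hat F(x))$. □

## 3. The NPMLE errs for boundedly many individuals

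Consistency in the mean leaves room for $o(n)$ individuals at whose visits $\hat F$ is far from $F$. In fact their number does not grow.

**THEOREM 1.** *For every scheme, every $F$, every $\varepsilon>0$ and $m=o(n)$,*
$$\#\{i\le n:\ \hat F(T)>F(T)+\varepsilon\text{ at some visit }T\text{ of individual }i\}=O_P(1).$$
*For $m=0$ the same holds with $|\hat F(T)-F(T)|>\varepsilon$.*

We compare $\hat F$ with a strictly concave function of $F$, which serves as a barrier in the sense of the maximum principle. Each individual with a visit at which $\hat F$ is above the barrier will make a negative mean contribution to Eq.(2). Cells of very small probability cannot be handled by averaging, so we treat them first, using the covering argument behind the Hardy–Littlewood maximal inequality.

For a fixed interval $Z\subset(0,\infty)$ and a level $z$, let $N(z)$ be the number of individuals having a visit in $Z$ at which $\hat F>z$. Let
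$$D(z)=\sum_{i:\ L_i,R_i\in Z}\frac{1\{\hat F(L_i)\le z<\hat F(R_i)\}}{\hat F(I_i)} .$$
Note that each term of $D$ has integral $1$ over $z$.

**LEMMA 3.** *Given $\gamma,\delta>0$, there are $\zeta>0$ and $B<\infty$ with the following property. If $F$ varies by at most $\zeta$ on $Z$, then for every $n$, with probability at least $1-\delta$, the set $\{z:D(z)>\gamma N(z)+B\}$ has Lebesgue measure at most $\delta$.*

**PROOF:** Condition on all visits, and let $x_1<x_2<\cdots$ be the sample's visit times in $Z$. Let $\nu(x)$ be the number of individuals with a visit in $Z\cap[x,\infty)$. Call $\lfloor\log_2\nu(x_i)\rfloor$ the *rank* of $x_i$. Rank is non-increasing in time, and fewer than $2^{j+1}$ individuals have a visit of rank at most $j$.

Let $f_j$ be the sum of $F(x_i)-F(x_{i-1})$ over the $x_i$ of rank $j$ with $i\ge2$. Then $\sum f_j\le\zeta$. Choose $j_0$ with $\sum_{j\ge j_0}2^{-j/2}\le\zeta$.

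If $N(z)=0$ then $D(z)=0$. Otherwise let $x(z)$ be the first $x_i$ at which $\hat F>z$. Then $N(z)=\nu(x(z))$, and a cell with both ends in $Z$ is counted in $D(z)$ exactly when it is observed and contains $x(z)$. We bound three contributions.

(i) *Levels where $x(z)$ has rank below $j_0$.* Fewer than $2^{j_0}$ individuals contribute to these levels. So $D>B$ on a set of them of measure at most $2^{j_0}/B$.

(ii) *Cells whose ends have equal rank.* Let $D_1$ be their part of $D$, and let $n_j$ be the number of such observations of rank $j$. Then $En_j\le2^{j+1}f_j$, and
$$\int_{N>0}\frac{D_1(z)}{N(z)}\,dz\le\sum_j2^{-j}n_j .$$
The right side has mean at most $2\zeta$. Hence, with probability at least $1-\delta/2$, the set $\{D_1>\gamma N/2\}$ has measure at most $8\zeta/(\gamma\delta)$.

(iii) *Cells whose ends have ranks $l>r$.* Say that such a cell $e$ *spans* the ranks $r,\dots,l$. Put
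$$h_j=f_j+2^{-j/2}1\{j\ge j_0\},\qquad h[e]=h_r+\dots+h_l\ \ge F(e).$$
A cell spanning $j$ contains either the first time of rank at most $j$ or the first time of rank below $j$. So each individual has at most two such cells.

Let $Y_j$ be the sum of $1/h[I_i]$ over the observed cells spanning $j$. For $j\ge j_0$,
$$EY_j\le4\cdot2^j,\qquad \operatorname{var}Y_j\le4\cdot2^j/h_j\le4\cdot2^{3j/2}.$$
By Chebyshev's inequality, $Y_j\le8\cdot2^j$ for all $j\ge j_0$, except with probability at most $\zeta/4$.

Put $\lambda=16/\gamma$, and call an observed cell of this kind *flat* if $\hat F(I_i)\le\lambda h[I_i]$. Take a minimal subfamily of the flat cells with the same union. No point lies in three of its members, so no rank is spanned by more than four. The levels for which $x(z)$ lies in a flat cell therefore have measure at most $4\lambda\sum h_j\le8\lambda\zeta$. At any other level where $x(z)$ has rank $j\ge j_0$,
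$$D(z)-D_1(z)\le Y_j/\lambda\le\gamma N(z)/2 .$$

Take $\zeta$ small and then $B$ large to finish the proof. □

**PROOF OF THEOREM 1:** Put $\eta=\varepsilon/17$ and $\kappa=4\eta^2$. We may assume $\eta\le1/32$.

*Step 1: reduction to finitely many zones.* Let $y_1<\dots<y_d$ be the points $y<1$ of $S$ for which $(y,y+\eta]$ does not meet $S\cup\{1\}$. They are more than $\eta$ apart. Fix $\delta>0$ with $d\delta<4\eta$. Choose $\zeta\le\kappa\eta/12$ smaller than every positive $y_k$, and small enough for Lemma 3 with $\gamma=\kappa/4$. Define the *zones*
$$Z_k=\{0<x<\infty:\ y_k-\zeta<F(x)\le y_k\}.$$

Almost surely, for large $n$,
$$\hat F(x)\le F(x)+3\eta\quad\text{at every visit time }x\text{ outside the zones.} \tag{3}$$
To see this, let $y=F(x)\in S$. We may assume $y\le1-\zeta$. The interval $[y+\zeta,y+\zeta+\eta]$ meets $S\cup\{1\}$. Otherwise the largest point of $S\cap[y,y+\zeta]$ would be some $y_k<y+\zeta$, and $x$ would lie in $Z_k$. Now apply Lemma 1(b) to the least multiple of $\zeta$ that is at least $y$. There are only finitely many such multiples, so Eq.(3) follows. If $d=0$ this already proves the first assertion.

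*Step 2: the barrier.* Let $F^*$ equal $y_k$ on $Z_k$ and $F$ elsewhere. For $8\eta\le s\le16\eta$ put
$$\psi(y)=y+s(1-y^2/2),\qquad A=\{\text{visit times }x:\ \hat F(x)>\psi(F^*(x))\}.$$
Since $s/2\le\psi(y)-y\le s$, the set $A$ contains every visit time with $\hat F>F+\varepsilon$. By Eq.(3) it lies within the zones. As $\Psi=\psi\circ F^*$ is nondecreasing, $\hat F$ increases wherever $1_A$ does. So $v=1_A$ is admissible, and
$$\sum_iv(I_i)/\hat F(I_i)\ge0. \tag{4}$$

Write $N_k,D_k,\nu_k$ for $N,D,\nu$ when $Z=Z_k$, and put $z_k=\psi(y_k)$. The cells with both ends in $Z_k$ contribute $D_k(z_k)$ to Eq.(4).

Consider any other observed cell $I=(L,R]$ with an end in a zone. It has $F(I)>0$, and hence $F^*(I)\ge\zeta$. If $v(I)=1$ then $\hat F(I)>\Psi(I)$, and if $v(I)=-1$ then $\hat F(I)<\Psi(I)$. In all cases, therefore,
$$\frac{v(I)}{\hat F(I)}\le\frac{1_A(R)}{\Psi(I)}-\frac{1_A(L)}{\Psi(I)},\qquad \Psi(I)=F^*(I)\Big(1-s\,\frac{F^*(L)+F^*(R)}2\Big).$$
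Put $\alpha_k=1-sy_k\in[1/2,1]$. If $R\in Z_k$, then $1/\Psi(I)\le1/(\alpha_kF^*(I))$. If $L\in Z_k$, then $F^*(R)>y_k+\eta$, and since $s\eta/2\ge\kappa$ we get $1/\Psi(I)\ge(1+\kappa)/(\alpha_kF^*(I))$. The factor $1+\kappa$ is the gain from concavity.

For $x\in Z_k$ define
$$D_k^+(x)=\sum_i\frac{1\{L_i\notin Z_k,\ R_i\in Z_k,\ R_i\ge x\}}{F^*(I_i)},\qquad D_k^-(x)=\sum_i\frac{1\{L_i\in Z_k,\ L_i\ge x,\ R_i\notin Z_k\}}{F^*(I_i)} .$$
Let $x_k$ be the first point of $A\cap Z_k$. Summing over the zones that meet $A$, Eq.(4) gives
$$0\le\sum_k\Big[\frac{D_k^+(x_k)-(1+\kappa)D_k^-(x_k)}{\alpha_k}+D_k(z_k)\Big]. \tag{5}$$

*Step 3: bounding the terms.* Condition on the visits. Order the individuals who visit $Z_k$ by decreasing time of their first visit there. Then $D_k^+(x)$ is a partial sum of at most $\nu_k(x)$ independent terms in $[0,1/\zeta]$. Each nonzero term has mean $F(e)/F^*(e)$, where $e$ is the cell by which the individual enters $Z_k$. This mean is at most $1$ unless $e$ starts in an earlier zone, and in that case it is at most $1+\zeta/\eta$.

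Order them instead by their last visit in $Z_k$. Then $D_k^-(x)$ is a partial sum of exactly $\nu_k(x)$ independent terms in $[0,1/\zeta]$. The cell $e$ by which an individual leaves $Z_k$ has $F^*(e)>\eta$ and $F(e)\ge F^*(e)-\zeta$, so each mean is at least $1-\zeta/\eta$.

Apply Hoeffding's inequality and sum over the number of terms. For $B$ large and independent of $n$, with probability at least $1-\delta$,
$$D_k^+(x)\le(1+\kappa/6)\nu_k(x)+B,\qquad D_k^-(x)\ge(1-\kappa/6)\nu_k(x)-B$$
for all $k$ and $x$. Then the fraction in Eq.(5) is at most $-\kappa N_k(z_k)/2+6B$, for every $s$.

By Lemma 3, enlarging $B$ if necessary, with probability at least $1-d\delta$ each inequality $D_k(z)\le\kappa N_k(z)/4+B$ fails only on a set of measure at most $\delta$. Since $dz_k/ds\ge1/2$, this excludes a set of values of $s$ of measure at most $2d\delta<8\eta$. Choose any remaining $s$. Eq.(5) now gives
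$$\sum_kN_k(z_k)\le28\,dB/\kappa$$
with probability at least $1-(d+1)\delta-o(1)$. The left side bounds the number of individuals with a visit in $A$. As $\delta$ is arbitrary, the first assertion follows.

*Step 4: deviations below $F$.* The argument used only the order of the visits, the values of $F$ and $\hat F$ at them, the probabilities $F(e)$, Eq.(2) and Lemma 1(a), which implies Lemma 1(b). For $m=0$ all of these are preserved when time is reversed and $F,\hat F$ are replaced by $1-F,1-\hat F$. This gives the second assertion. □

## 4. Consistency of the plateau

Define
$$W=\frac{1\{R<\infty\}}{\bar G(R)},$$
with $W=0$ when $R=\infty$. This is the inverse probability of still being followed at the visit where the event is detected. The plateau obeys the weak and the strong law under exactly the classical conditions of Feller and Kolmogorov on $W$.

**THEOREM 2.** *For every scheme and every $F$:*

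*(a) $\hat\theta_n\to\theta$ in probability if and only if $tP\{W>t\}\to0$ as $t\to\infty$. Otherwise $\limsup_nP\{\hat\theta_n=1\}>0$.*

*(b) $\hat\theta_n\to\theta$ almost surely if and only if $EW<\infty$. Otherwise $\hat\theta_n=1$ infinitely often, almost surely.*

**PROOF:** By Lemma 1(c), sufficiency requires only upper bounds on $\hat\theta_n$.

(a) Suppose $tP\{W>t\}\to0$. Then $\max_{i\le n}W_i=o_P(n)$, that is,
$$n\bar G(R^*)\to\infty\quad\text{in probability.} \tag{6}$$
Fix $a>0$ and let $x_n$ be the largest $x$ with $\bar G(x)\ge a/n$. With probability tending to one, $R^*\le x_n$. If in addition $\hat\theta_n>\theta+\varepsilon$, then every individual with $C_i\ge x_n$ is counted in Theorem 1. The number of these individuals is binomial with mean at least $a$. Letting $a\to\infty$ gives $P\{\hat\theta_n>\theta+\varepsilon\}\to0$.

For the converse, let $\Gamma_n$ be the half-line $\{x:\bar G(x)<1/n\}$, so that $P\{C\in\Gamma_n\}\le1/n$. If one individual has $W>n$ and no other has $C\in\Gamma_n$, then $R^*$ exceeds all censoring times. Hence
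$$P\{\hat\theta_n=1\}\ge nP\{W>n\}(1-1/n)^{n-1}\ge e^{-1}nP\{W>n\}. \tag{7}$$
If $tP\{W>t\}$ does not tend to $0$, neither does the right side.

(b) Suppose $EW<\infty$. We use a reverse supermartingale, as Stute and Wang (1993) did for the Kaplan–Meier estimator. For $x\in J$ let
$$M_n=\sum_{i\le n}\frac{1\{x<R_i<\infty\}}{1+c_n(R_i)} .$$
Then $\hat\theta_n\le\hat F(x)+2M_n$. This is trivial if $R^*\le x$ or $c_n(R^*)=0$, and otherwise follows from Lemma 2 with $x'=R^*$.

Delete one of the $n$ individuals at random. A term of $M_n$ with $c_n(R_i)=c$ then has mean
$$\frac1n\Big(1\{c>0\}+\frac{n-1-c}{1+c}\Big)\le\frac1{1+c}.$$
Thus $M_n,M_{n-1},\dots,M_1$ is a nonnegative supermartingale with respect to the exchangeable $\sigma$-fields.

Given a finite $R_i$, the count $c_n(R_i)$ is Binomial$(n-1,q)$ with $q\ge p\bar G(R_i)$, so $1/(1+c_n(R_i))$ has mean at most $1/(nq)$. Hence $EM_n\le E[W;R>x]/p$. The maximal inequality and Lemma 1(c) give
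$$P\{\limsup_n\hat\theta_n>\theta+2\varepsilon\}\le P\{\sup_nM_n>\varepsilon\}\le E[W;R>x]/(p\varepsilon).$$
The infimum of the right side over $x\in J$ is $0$.

Now suppose $EW=\infty$. Then $w_k=2^{k-1}P\{W>2^k\}$ has infinite sum. Let $E_k$ be the event that an individual with index in $(2^{k-1},2^k]$ has $W>2^k$, while no other among the first $2^k$ has $C\in\Gamma_{2^k}$. On $E_k$ we have $\hat\theta_{2^k}=1$, and $P(E_k)\ge w_k/e$ as in Eq.(7). The blocks of indices are disjoint, so
$$P(E_k\cap E_l)\le w_kw_l\le e^2P(E_k)P(E_l),\qquad k\ne l.$$
By the lemma of Kochen and Stone (1964), this bound and $\sum P(E_k)=\infty$ imply that infinitely many $E_k$ occur with probability at least $e^{-2}$. The event $\{\hat\theta_n=1\text{ infinitely often}\}$ is exchangeable, so it has probability one by the Hewitt–Savage law. □

**REMARK 1: MEANING OF THE CONDITION.** If $P\{C=\tau\}>0$, then $W$ is bounded and the plateau is strongly consistent. Otherwise the condition in (a) says that $P\{x\le R<\infty\}=o(\bar G(x))$ as $x\uparrow\tau$. Let $L(x)$ be the last visit before $x$, or $0$ if there is none. Since $\{x\le R<\infty\}=\{C\ge x,\ L(x)<X\le C\}$, the condition is equivalent to
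$$E[\theta-F(L(x))\mid C\ge x]\to0\quad\text{as }x\uparrow\tau. \tag{8}$$
When $F<\theta$ on $J$, this says that $L(x)\to\tau$ in conditional probability given $C\ge x$. It is then a property of the scheme alone.

**REMARK 2: UNIFORM CONSISTENCY.** Suppose $S=[0,\theta]$, as happens when $F$ is continuous on $(0,\infty)$ and the visits have full support in $J$. Lemma 1 and monotonicity give $\sup_{x<\infty}|\hat F(x)-F(x)|=|\hat\theta_n-\theta|+o(1)$ almost surely. So Theorem 2 also gives necessary and sufficient conditions for the weak and strong Glivenko–Cantelli theorems on the whole half-line.

In the examples we take $F<\theta$ on $J$.

**EXAMPLE 1.** Let the visits be the order statistics of $K$ iid times with a continuous distribution $G_0$. Given $C\ge x$, the law of $L(x)$ tends to that of the maximum of $K-1$ such times. Eq.(8) fails for every $K$. The case $K=1$ is the result of Sen and Tan.

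**EXAMPLE 2.** Let visits follow a Poisson process of rate $\lambda$ up to an independent, bounded drop-out time, and discard individuals with no visit. Then $P\{L(x)=0\mid C\ge x\}\ge e^{-\lambda\tau}$. The plateau is inconsistent however large $\lambda$ is.

**EXAMPLE 3.** Let $C$ be exponential with rate $\mu$, with just two visits, at $C/2$ and $C$. Eq.(8) holds, and
$$EW=E[F(C/2)e^{\mu C/2}]+\mu E[X;X<\infty].$$
The first term is at most $2$. Thus the plateau is always weakly consistent, and is strongly consistent exactly when the uncured have a finite mean lifetime.

**Cut-off and artificial cures.** The scheme is seldom known well enough to check Eq.(8). The following estimators do not require it. Let $\Lambda_k$ be the $k$-th largest censoring time.

**THEOREM 3.** *For every scheme and every $F$:*

*(a) if $k\to\infty$ and $k=o(n)$, then $\hat F_{n,0}(\Lambda_k)\to\theta$ in probability;*

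*(b) if $m\to\infty$ and $m=o(n)$, then $\hat\theta_{n,m}\to\theta$ in probability.*

**PROOF:** For each $x\in J$ we have $c_n(x)\ge np\bar G(x)/2>k$ eventually, almost surely. So both lower bounds follow from Lemma 1(c). Let $Q_n=O_P(1)$ be the count in Theorem 1.

(a) If $\hat F(\Lambda_k)>\theta+\varepsilon$, then $Q_n\ge k$.

(b) Use Eq.(2) with $v=(\hat F-\theta-\varepsilon)_+$ on $[0,\infty)$. Each term on the left is at most $1$, and is positive only for an individual counted in $Q_n$. Hence $m(\hat\theta_{n,m}-\theta-\varepsilon)_+\le Q_n$. □

**REMARK 3.** Neither $k$ nor $m$ can be held fixed. Take $K=1$ and $C$ continuous. Each finite pattern of outcomes at the latest visits has positive limiting probability. By the max-min formula of Groeneboom and Wellner (1992), $r$ final events force $\hat\theta_{n,m}\ge r/(r+m)$. Likewise, $r$ events followed by $k$ final censorings force $\hat F_{n,0}(\Lambda_k)\ge r/(r+k)$. Both bounds exceed $\theta$ for large $r$.

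## 5. Limiting distributions

**The inconsistent case.** Let $U=T_{K-1}$ be the last visit but one, with $T_0=0$. Examples 1 and 2 satisfy the following assumption.

**ASSUMPTION A.1.** $C$ has a continuous distribution, and the law of $U$ given $C=c$ converges in total variation to a law $\nu$ as $c\uparrow\tau$.

Let $(U_i,X_i)$ be iid with law $\nu\otimes F$. For $\theta<z<1$ put
$$S_k(z)=\sum_{i=1}^k\Big[\frac{1\{U_i<X_i<\infty\}}{z-F(U_i)}-\frac{1\{X_i=\infty\}}{1-z}\Big],$$
which is non-increasing in $z$. Define
$$\Theta=\inf\{z\in(\theta,1):S_k(z)\le0\text{ for all }k\},$$
with $\Theta=1$ if the set is empty.

**THEOREM 4.** *Under A.1, $\hat\theta_n\to\Theta$ in distribution, and*
$$P\{\hat\theta_n=1\}\to\frac{a}{a+p},\qquad a=\int(\theta-F)\,d\nu .$$
*If $F<\theta$ on $J$, then $\Theta>\theta$ almost surely, so the cure-rate is underestimated with probability tending to one.*

**PROOF:** Number the individuals by decreasing $C_i$, and fix $M$. By A.1, the law of $(U_i,X_i)_{i\le M}$ converges in total variation to $(\nu\otimes F)^M$. The law $\nu$ is carried by $[0,\tau)$, and $C_M\to\tau$. So, with probability tending to one, all $U_i$ and all finite $X_i$ with $i\le M$ lie below $C_M$.

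We next show that
$$\max_{i\le M}|\hat F(U_i)-F(U_i)|\to0\quad\text{in probability.} \tag{9}$$
The law $\nu$ is absolutely continuous with respect to that of $U$, so $\int|\hat F-F|\,d\nu\to0$ by Lemma 1(a). Divide $[0,\infty)$ into finitely many intervals $Q$ on which $F$ varies by at most $\varepsilon$. If $x\in Q$ and both $Q\cap[0,x]$ and $Q\cap[x,\infty)$ have $\nu$-mass at least $\delta$, then monotonicity gives
$$|\hat F(x)-F(x)|\le\varepsilon+\delta^{-1}\int|\hat F-F|\,d\nu .$$
The other points of $Q$ form a non-random set of $\nu$-mass at most $2\delta$. This proves Eq.(9).

Fix $\theta<z<z+\varepsilon<1$. Work on the event described in the first paragraph, with the maximum in Eq.(9) at most $\varepsilon$. For $k\le M$ and $v=1_{[C_k,\infty)}$, the left side of Eq.(2) equals
$$\hat S_k=\sum_{i\le k}\Big[\frac{1\{U_i<X_i<\infty\}}{\hat F(C_i)-\hat F(U_i)}-\frac{1\{X_i=\infty\}}{1-\hat F(C_i)}\Big].$$

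Suppose $\hat\theta_n>z+\varepsilon$, and let $k$ be the number of $i$ with $\hat F(C_i)>z+\varepsilon$. By Theorem 1, $k<M$ except on an event whose probability is small for large $M$. Then $v$ is admissible, so $\hat S_k\ge0$. The sum has a nonzero term, from the individual with $R_i=R^*$. Comparing term by term gives $S_k(z)>0$.

Suppose instead that $\hat\theta_n\le z$. Then $-v$ is admissible, and $S_k(z+\varepsilon)\le\hat S_k\le0$ for all $k\le M$.

Letting $n\to\infty$ and then $M\to\infty$,
$$\limsup_nP\{\hat\theta_n>z+\varepsilon\}\le P\{\Theta\ge z\},\qquad\liminf_nP\{\hat\theta_n>z\}\ge P\{\Theta>z+\varepsilon\}.$$
With Lemma 1(c), this is convergence in distribution.

If one of the first $M$ terms of $S_k$ is nonzero, then $\hat\theta_n=1$ exactly when the first such term is positive. In the limit this has probability $a/(a+p)$. Finally, if $F<\theta$ on $J$, then $S_k(\theta)$ is a non-degenerate random walk with mean zero. It takes a positive value almost surely, and so $\Theta>\theta$. □

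**EXAMPLE 1, CONTINUED.** In the Koziol–Green model $\theta-F=\theta(1-G_0)^\alpha$, we have $a=\theta\prod_{j=1}^{K-1}j/(j+\alpha)$. Take $p=0.3$ and $\alpha=2$. The limiting probability that the NPMLE reports no cure at all is $0.70$ for one visit, $0.44$ for two and $0.13$ for five.

**Scheduled visits.** Now let all visits fall on a fixed increasing sequence of dates, labelled $1,2,\dots$. Missed visits and drop-out may depend on each other in any way. Replace $X$ by the label of the first date at or after it, and put
$$f_j=P\{X=j\},\qquad g_j=P\{C\ge j\},\qquad a_j=P\{L<j\le R<\infty\}.$$
Let $\pi_e$ be the probability that $e$ is one of an individual's cells, and let $q_j=\pi_{(j-1,j]}$.

**ASSUMPTION A.2.** All $f_j$ and $q_j$ are positive, and $\sum_j\beta_j<\infty$, where $\beta_j=a_j/(q_j\sqrt{f_jg_j})$.

Since $q_j\le g_j$ and $a_j\ge f_jg_j$,
$$\frac{\sqrt{f_jg_j}}{q_j}\le\beta_j,\qquad\frac{\sqrt{a_j}}{g_j}\le\beta_j,\qquad\frac{f_j}{q_j}\le\frac{a_j}{g_jq_j}\le\beta_j^2. \tag{10}$$

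Let $\mathcal V_r$ be the space of functions on $\{0,1,\dots,\infty\}$ that vanish at $0$ and $\infty$ and are constant for $r\le j<\infty$. Define
$$\mathcal E(v,w)=\sum_e\pi_e\frac{v(e)w(e)}{F(e)},\qquad\sigma^2=\sup\Big\{\frac{w_*^2}{\mathcal E(w,w)}:\ 0\ne w\in\bigcup_r\mathcal V_r\Big\}.$$
Keeping only the cells $(j-1,j]$ and using the Cauchy–Schwarz inequality gives $\sigma^2\le\sum f_j/q_j<\infty$. In the language of electrical networks (Lyons and Peres, 2016), a cell $e$ is an edge with conductance $\pi_e/F(e)$. Then $\sigma^2$ is the effective resistance between the far end of the schedule and the grounded nodes $0$ and $\infty$.

**THEOREM 5.** *Under A.2 there is a function $\varphi$ with $E\varphi(I)=0$ and $E\varphi(I)^2=\sigma^2$ such that, for $m=O(\sqrt n)$,*
$$\sqrt n(\hat\theta_{n,m}-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(I_i)-\frac{m\sigma^2}{p\sqrt n}+o_P(1). \tag{11}$$
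*In particular $\sqrt n(\hat\theta_n-\theta)\to\text{Normal}(0,\sigma^2)$ in distribution, and no regular estimator has a smaller limiting variance.*

**PROOF:** Put $u=\hat F-F$, so that $u_*=\hat\theta_{n,m}-\theta$, and let $\hat f_j$ be the mass of $\hat F$ on $(j-1,j]$. Let $N_j$ be the number of observations equal to $(j-1,j]$, and $M_j$ the number with $L_i<j\le R_i<\infty$. These are binomial with means $nq_jf_j$ and $na_j$. Let
$$\xi_j=\sum_i\frac{1\{L_i<j\le R_i<\infty\}-1\{L_i\ge j,\ R_i=\infty\}}{F(I_i)} .$$
It has mean $0$ and variance at most $ng_j(1/f_j+1/p)$. Below, $c$ denotes constants that depend only on $p$.

*Step 1: level sets.* For $s>0$ let $v=1\{u>s\}$, and for $s<0$ let $v=-1\{u<s\}$. Since $u$ is strictly decreasing on the dates after $R^*$, the set $\partial_s$ of dates $j$ with $v(j)\ne v(j-1)$ is finite.

Every nonzero increment of $v$ has the sign of the corresponding increment of $u$. So $\hat F$ has positive mass wherever $v$ increases, including at $\infty$, and $v$ is admissible. If $v_*=-1$ then $1-\hat\theta_{n,m}>p$. Hence the right side of Eq.(2) is always at least $-m/p$.

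On the left side of Eq.(2) write
$$\frac{v(I)}{\hat F(I)}=\frac{v(I)}{F(I)}-\frac{v(I)u(I)}{F(I)\hat F(I)} .$$
The first terms add up to $\sum_j(v(j)-v(j-1))\xi_j$. The subtracted terms are nonnegative, and we keep only those from cells $(j-1,j]$. This gives
$$\sum_{j\in\partial_s}(w_j-|\xi_j|)\le\frac mp,\qquad w_j=\frac{N_j|\hat f_j-f_j|}{f_j\hat f_j}, \tag{12}$$
with $w_j=0$ if $N_j=0$.

*Step 2: single increments.* By Eq.(10), $EW\le\sum a_j/g_j<\infty$, so Eq.(6) holds. For the uniform empirical distribution function $G_n$, we have $\sup_{t\ge b_n/n}|G_n(t)/t-1|\to0$ in probability whenever $b_n\to\infty$ (Wellner, 1978). Hence, with probability tending to one, $c_n(j)\ge npg_j/2$ for all $j\le R^*$. We work on this event. There Lemma 2 gives $\hat f_j\le2M_j/(npg_j)$ for all $j$.

For $b\ge0$ let $A_j=\{N_j\ge nq_jf_j/2,\ |\xi_j|+b\sqrt n\le nq_j/4\}$, and put
$$V_j(b)=\frac{4f_j(|\xi_j|+b\sqrt n)}{nq_j}+\Big(f_j+\frac{2M_j}{npg_j}\Big)1_{A_j^c}.$$
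Then
$$w_j\le|\xi_j|+b\sqrt n\quad\text{implies}\quad|\hat f_j-f_j|\le V_j(b). \tag{13}$$
Off $A_j$ this follows from the bound on $\hat f_j$. On $A_j$ the hypothesis gives
$$|\hat f_j-f_j|\le2\hat f_j(|\xi_j|+b\sqrt n)/(nq_j)\le\hat f_j/2,$$
so $\hat f_j\le2f_j$, and Eq.(13) follows.

Markov's inequality, applied to $|N_j-EN_j|$ and to $|\xi_j|+b\sqrt n$, gives
$$P(A_j^c)\le c\,(\sqrt{g_j/f_j}+b)/(q_j\sqrt n).$$
Also $E[M_j1_{A_j^c}]\le na_jP(A_j^c)+\sqrt{na_j}$. With Eq.(10) we obtain
$$EV_j(b)\le c\,(\beta_j+b\beta_j^2)/\sqrt n. \tag{14}$$

*Step 3: tightness.* For $j\in\partial_s$, the level $s$ lies between $u(j-1)$ and $u(j)$, in an interval of length $|\hat f_j-f_j|$. Choose $b$ with $m/p\le b\sqrt n$. If $s\ne0$ lies strictly between $\inf u$ and $\sup u$, then $\partial_s$ is not empty, and by Eq.(12) one of its elements satisfies the hypothesis of Eq.(13). Adding the lengths of the intervals that cover these levels gives
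$$\sup|u|\le\sum_jV_j(b)=O_P(n^{-1/2}). \tag{15}$$

Now let $r<r'$, and let $s\ne0$ lie strictly between the infimum and the supremum of $u(j)$ over $r'\le j<\infty$. Then $\partial_s$ contains some $j'>r'$. Either $w_j\le|\xi_j|$ for some $j>r$ in $\partial_s$, or all terms of Eq.(12) with $j>r$ are positive. In the second case
$$w_{j'}\le|\xi_{j'}|+m/p+\sum_{j\le r}|\xi_j| .$$
So, on the event $\{m/p+\sum_{j\le r}|\xi_j|\le b\sqrt n\}$,
$$\sup_{r'\le j<\infty}|u(j)-u_*|\le\sum_{j>r}V_j(0)+\sum_{j>r'}V_j(b).$$
Choose first $r$, then $b$, then $r'$ large. By Eq.(14), for every $\varepsilon>0$,
$$\lim_{r\to\infty}\limsup_nP\Big\{\sqrt n\sup_{r\le j<\infty}|u(j)-u_*|>\varepsilon\Big\}=0. \tag{16}$$

*Step 4: linearization.* The form $\mathcal E$ is an inner product on $\mathcal V_r$. Let $h_r\in\mathcal V_r$ satisfy $\mathcal E(h_r,w)=w_*$ for all $w\in\mathcal V_r$, and put $\sigma_r^2=\mathcal E(h_r,h_r)=(h_r)_*$. Then $\sigma_r^2\uparrow\sigma^2$. The bounded functions $\varphi_r(I)=h_r(I)/F(I)$ have mean $0$ and variance $\sigma_r^2$, and $E(\varphi_{r'}-\varphi_r)^2=\sigma_{r'}^2-\sigma_r^2$ for $r<r'$. Let $\varphi$ be their limit in $L_2$.

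Let $\omega_j=\mathcal E(h_r,1_{\{j\}})$. For $1\le j<r$ we have $\omega_j=0$, which says that $h_r(j)$ is a weighted average of the values of $h_r$ at the neighbours of $j$. By the maximum principle, $0\le h_r\le\sigma_r^2$. Hence $\omega_j\ge0$ for $j\ge r$. Moreover $\sum_{j\ge r}\omega_j=\mathcal E(h_r,1_{[r,\infty)})=1$. Thus
$$\mathcal E(h_r,u)=\sum_{j\ge r}\omega_ju(j) \tag{17}$$
is a weighted average of the $u(j)$, $j\ge r$. All these sums converge absolutely, because an individual has at most $r+1$ cells with $h_r(e)\ne0$, and each has $F(e)\ge\min(f_1,\dots,f_r,p)$.

By Eq.(15), both $h_r$ and $-h_r$ are admissible with probability tending to one, so Eq.(2) holds with equality for $v=h_r$. On cells with $h_r(e)\ne0$,
$$1/\hat F(e)=1/F(e)-u(e)/F(e)^2+O_P(1/n)$$
uniformly. There are countably many cells, so the empirical law of the $I_i$ converges in total variation. Therefore
$$\mathcal E(h_r,u)=\frac1n\sum_i\varphi_r(I_i)-\frac{m\sigma_r^2}{np}+o_P(n^{-1/2}).$$
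Letting $r\to\infty$ and using Eq.(16)–(17) proves Eq.(11).

Finally, the submodel $F+th_r$ has score $\varphi_r$ and information $\sigma_r^2$, and along it $\theta$ has derivative $\sigma_r^2$. By the convolution theorem (van der Vaart, 1998, Chapter 8), a regular estimator has limiting variance at least $\sigma_r^4/\sigma_r^2=\sigma_r^2$. This holds for every $r$. □

**EXAMPLE 4.** Let each visit be missed independently with probability $\mu$, and let an independent drop-out time be at least $j$ with probability $\rho^j$. Let $f_j$ be proportional to $\lambda^j$, with $\mu\le\lambda$. Then $g_j$ and $q_j$ are of order $\rho^j$, and $f_jg_j\le a_j=O(j\lambda^j\rho^j)$. So A.2 holds exactly when $\lambda<\rho$. This is the condition $\sum f_j/g_j<\infty$, which is needed for a finite limiting variance even when no visit is missed.

**REMARK 4: A CONFIDENCE INTERVAL.** Take $m=\lceil\sqrt n\rceil$. By Eq.(11),
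$$\hat\sigma^2=(1-\hat\theta_n)\,\frac nm\,(\hat\theta_n-\hat\theta_{n,m})\to\sigma^2\quad\text{in probability.}$$
Thus $1-\hat\theta_n\pm1.96\,\hat\sigma/\sqrt n$ is an asymptotic 95% confidence interval for $p$. It needs two runs of any program for the NPMLE and no estimate of the scheme. The device is close to estimating a variance from the curvature of a profile likelihood (Murphy and van der Vaart, 2000).

**REMARK 5.** Theorems 1–3 hold for all schemes, whereas A.2 is only a sufficient condition. We have not proved asymptotic normality for continuously distributed visit times, nor rates for the estimators of Theorem 3 under a general scheme.

## REFERENCES

Balabdaoui, F., Jankowski, H., Pavlides, M., Seregin, A. & Wellner, J.A. (2011). On the Grenander estimator at zero. *Statist. Sinica* **21**, 873–899.

Berkson, J. & Gage, R.P. (1952). Survival curve for cancer patients following treatment. *J. Amer. Statist. Assoc.* **47**, 501–515.

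Geskus, R. & Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.* **27**, 627–674.

Groeneboom, P. & Wellner, J.A. (1992). *Information bounds and nonparametric maximum likelihood estimation.* Birkhäuser, Basel.

Kochen, S. & Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8**, 248–251.

Kulikov, V.N. & Lopuhaä, H.P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742–768.

Lam, K.F. & Xue, H. (2005). A semiparametric regression cure model with current status data. *Biometrika* **92**, 573–586.

Laska, E.M. & Meisner, M.J. (1992). Nonparametric estimation and testing in a cure model. *Biometrics* **48**, 1223–1234.

Liu, H. & Shen, Y. (2009). A semiparametric regression cure model for interval-censored data. *J. Amer. Statist. Assoc.* **104**, 1168–1178.

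Lyons, R. & Peres, Y. (2016). *Probability on trees and networks.* Cambridge University Press.

Maller, R.A. & Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. *Biometrika* **79**, 731–739.

Maller, R.A. & Zhou, X. (1996). *Survival analysis with long-term survivors.* Wiley, Chichester.

Murphy, S.A. & van der Vaart, A.W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95**, 449–465.

Schick, A. & Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. *Scand. J. Statist.* **27**, 45–55.

Sen, A. & Tan, F. (2007). Cure-rate estimation under Case-1 interval censoring. arXiv:math/0701358.

Stute, W. & Wang, J.-L. (1993). The strong law under random censorship. *Ann. Statist.* **21**, 1591–1607.

Turnbull, B.W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B* **38**, 290–295.

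van der Vaart, A.W. (1998). *Asymptotic statistics.* Cambridge University Press.

van der Vaart, A.W. & Wellner, J.A. (2000). Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High dimensional probability II*, 115–133. Birkhäuser, Boston.

Wellner, J.A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45**, 73–88.

Woodroofe, M. & Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501–515.

Yu, Q., Schick, A., Li, L. & Wong, G.Y.C. (1998). Asymptotic properties of the GMLE with case 2 interval-censored data. *Statist. Probab. Lett.* **37**, 223–228.
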